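\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\supp}{supp}
\newcommand{\poly}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\tS}{\mathrm{S}}
\newcommand{\tST}{\mathrm{ST}}
\newcommand{\tSM}{\mathrm{SM}}
\newcommand{\tW}{\mathrm{W}}
\newcommand{\tWT}{\mathrm{WT}}
\newcommand{\tWM}{\mathrm{WM}}

\begin{document}

\title{On the Computational Complexity of Justifiable Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
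In a quasi-strict Nash equilibrium, the strategies in use are exactly the pure best responses. If beliefs need only have the correct support, one obtains the justifiable strategy sets of Cubitt and Sugden, which relax quasi-strict equilibrium much as rationalizability relaxes Nash equilibrium. The rationalizable strategies of a bimatrix game can be computed in polynomial time. We show that computing justifiable sets of a bimatrix game is $\PPAD$-complete. Hardness holds for win-lose games that two rounds of weak dominance reduce to a single profile, so quasi-strict equilibria are hard to compute even in games where a perfect equilibrium is easy to find.

A purely ordinal relaxation is already $\PPAD$-complete: find nonempty sets of rows and of columns, each of which, relative to the other, contains no weakly dominated strategy and is closed under payoff ties. We place this problem in a complete classification of 21 related two-player problems. For any fixed number of players greater than two, deciding whether justifiable sets exist is $\np$-complete when beliefs may be correlated and $\exists\RR$-complete when they must be independent.
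\end{abstract}

\section{Introduction}

A Nash equilibrium asks two things of the players: that they respond optimally to their beliefs, and that these beliefs are correct. Giving up the second requirement leads to the rationalizable strategies of Bernheim~\cite{Ber84} and Pearce~\cite{Pea84}. It also removes the computational difficulty. Computing a Nash equilibrium of a bimatrix game is $\PPAD$-complete~\cite{DGP09,CDT09}, whereas the rationalizable strategies are found in polynomial time by iterated strict dominance. In this work we ask whether the same happens for the \emph{quasi-strict} equilibria of Harsanyi~\cite{Har73}, in which the support of each strategy equals the set of pure best responses.

The corresponding relaxation is the notion of \emph{justifiable} play of Cubitt and Sugden~\cite{CS94}. Each player has a set of justifiable strategies and a nonempty set of justifiable beliefs. A strategy is justifiable exactly when it is a best response to a justifiable belief, and every justifiable belief gives positive probability to exactly the justifiable strategies of each opponent. The probabilities are otherwise arbitrary, and different strategies may be justified by different beliefs. Cubitt and Sugden gave a three-player game in which these conditions cannot be met. Squires~\cite{Squ98} showed that they can be met whenever the game has a quasi-strict equilibrium, and by a theorem of Norde~\cite{Nor99} this covers every bimatrix game. For two players we call the two strategy sets a \emph{justifiable pair}.

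Hansen and Nie~\cite{HN26} recently proved that computing a quasi-strict equilibrium of a bimatrix game is $\PPAD$-complete. Their membership result carries over to justifiable pairs. The hardness is inherited from Nash equilibrium, and it does not carry over. It also leaves open whether quasi-strictness causes any difficulty in games whose Nash equilibria are easy to compute. Our main result settles both matters. A game is \emph{win-lose} if all its payoffs are $0$ or $1$.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
Computing a justifiable pair of a bimatrix game is $\PPAD$-complete. This problem, and that of computing a quasi-strict equilibrium, remain $\PPAD$-hard for win-lose games in which two rounds of elimination of weakly dominated strategies leave a single strategy profile.
\end{restatable}

In our hard games the remaining profile is a pure perfect equilibrium that gives both players their highest payoff. Two rounds are necessary: if one round leaves a single profile, a quasi-strict equilibrium can be computed in polynomial time. Degeneracy is necessary as well, and for both players. If one of the two payoff matrices is nondegenerate, a justifiable pair can be computed in polynomial time (Proposition~\ref{prop:easy}).

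The usual reductions to Nash equilibrium store numbers in the probabilities of a mixed strategy. This is not possible here, since a justifiable pair only records which strategies are present. We compute with presence and absence instead. Weak dominance forces a strategy out when a certain strategy of the opponent is present, and a tie forces it in when that strategy is absent. A cyclic ranking of the strategies forces each player to keep at least one strategy from each of many blocks. These three effects suffice to simulate the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender, and Melissourgos~\cite{DFHM22}.

The reduction uses only comparisons between payoffs, which lets us identify the requirements responsible for hardness. Consider the following conditions on a set $I$ of rows, relative to a set $J$ of columns.
\begin{itemize}
\item[$\tW$:] No row of $I$ is weakly dominated on $J$.
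\item[$\tWT$:] Condition $\tW$ holds, and every row that is tied on $J$ with a row of $I$ belongs to $I$.
\item[$\tWM$:] The set $I$ is maximal, that is, it consists of all rows that are not weakly dominated on $J$.
\end{itemize}
Conditions $\tS$, $\tST$, and $\tSM$ are defined in the same way with strict dominance. An \emph{$(X,Y)$-pair} is a pair $(I,J)$ of nonempty sets such that $I$ satisfies $X$ relative to $J$, and $J$ satisfies $Y$ relative to $I$. Every justifiable pair is a $(\tWT,\tWT)$-pair. Up to exchanging the players there are 21 choices of $X$ and $Y$, and our second result classifies them.

\begin{restatable}{theorem}{thmtable}
\label{thm:table}
The complexity of $(X,Y)$-pairs in bimatrix games is given by the following table, both for dominance by pure strategies and for dominance by mixed strategies.
\[
\begin{array}{c|ccccc}
 & \tS,\tST & \tSM & \tW & \tWT & \tWM\\ \hline
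\tS,\tST & \poly & \poly & \poly & \poly & \poly\\
\tSM & \poly & \poly & \poly & \np & \np\\
\tW & \poly & \poly & \poly & \PPAD & \np\\
\tWT & \poly & \np & \PPAD & \PPAD & \np\\
\tWM & \poly & \np & \np & \np & \np
\end{array}
\]
Here $\poly$ means that a pair always exists and can be computed in polynomial time, $\PPAD$ that a pair always exists and computing one is $\PPAD$-complete, and $\np$ that deciding existence is $\np$-complete.
\end{restatable}

With pure dominance, the definition of a $(\tWT,\tWT)$-pair involves no probabilities and no arithmetic. We know of no earlier solution concept of this kind for bimatrix games that is $\PPAD$-complete.

Our third result concerns games with more players, where the question is existence. It now matters whether a player may believe that the choices of the opponents are correlated.

\begin{restatable}{theorem}{thmmulti}
\label{thm:multi}
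Fix $n\ge3$. Deciding whether an $n$-player game has a justifiable profile is $\np$-complete. If beliefs are required to be independent, the problem is $\exists\RR$-complete. Both statements hold even for zero-sum games.
\end{restatable}

Both reductions are built on the idea of the example of Cubitt and Sugden, in which three players try to avoid one another in a cycle. The second starts from the same minmax problem as the proof by Hansen and Nie that existence of a quasi-strict equilibrium is $\exists\RR$-complete. It strengthens their hardness result, since its yes-instances have a quasi-strict equilibrium and its no-instances do not even have a justifiable profile with independent beliefs.

\subsection{Related work}

Several set-valued solution concepts have been studied computationally. Minimal sets closed under rational behavior can be found in polynomial time in bimatrix games~\cite{BDS10}, and so can Shapley's strict saddles~\cite{BBFH09}. Finding a weak saddle is $\np$-hard~\cite{BBFH11}, even in zero-sum games~\cite{BBS26}. Various questions about the possible outcomes of iterated weak dominance are $\np$-complete~\cite{GKZ93,CS05}. With mixed dominance, $(\tWM,\tWM)$-pairs correspond to the consistent pairs of B\"orgers and Samuelson~\cite{BS92}, which need not exist. Fayaz-Bakhsh and Fazli~\cite{FF26} prove $\PPAD$-hardness for a version of rationalizability in which players observe their neighbors in a network. That notion coincides with Nash equilibrium when everyone observes everyone.

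Brandt and Fischer~\cite{BF08} showed how to compute a quasi-strict equilibrium, and hence a justifiable pair, of a two-player zero-sum game by linear programming. They also proved that deciding existence of a quasi-strict equilibrium is $\np$-hard for three players. Hardness of Nash equilibria in win-lose games follows from the work of Abbott, Kane, and Valiant~\cite{AKV05}. The idea of letting two players represent many binary agents is familiar from the hardness proofs for Nash equilibrium~\cite{DGP09,CDT09}, where a high-stakes game balances the probabilities of the agents. Our cyclic ranking is an ordinal substitute for that game.

\section{Preliminaries}

Games are finite and are given by explicit tables of rational payoffs. Player $p$ has the set $S_p$ of pure strategies. A \emph{belief} of player $p$ is a probability distribution $\mu$ on $\prod_{q\ne p}S_q$. It is \emph{independent} if it is a product distribution. We write $BR_p(\mu)$ for the set of pure best responses to $\mu$. A mixed profile $\sigma$ is a \emph{quasi-strict equilibrium} if $\supp(\sigma_p)=BR_p(\sigma_{-p})$ for all $p$. In a bimatrix game $(A,B)$, player~1 chooses a row from $M$ and player~2 chooses a column from $N$. The indicator of a statement $\varphi$ is denoted by $\ind{\varphi}$.

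We use the conditions of Cubitt and Sugden in the following form.

\begin{definition}[Justifiable profile]
\label{def:just}
A tuple $(I_1,\dots,I_n)$ of sets $I_p\subseteq S_p$ is a \emph{justifiable profile} if every player $p$ has a nonempty set $\Pi_p$ of beliefs such that
\begin{enumerate}
\item[(J1)] $I_p=\bigcup_{\mu\in\Pi_p}BR_p(\mu)$, and
\item[(J2)] for all $\mu\in\Pi_p$ and $q\neq p$, the marginal of $\mu$ on $S_q$ has support exactly $I_q$.
\end{enumerate}
It is justifiable \emph{with independent beliefs} if all these beliefs can be chosen independent. For $n=2$ the two notions coincide, and we speak of a \emph{justifiable pair}.
\end{definition}

\begin{definition}[Dominance and ties]
Let $J\subseteq N$ be nonempty. A strategy $x$ of player~1 \emph{weakly dominates} row $i$ on $J$ if $(x^\top A)_j\ge A_{ij}$ for all $j\in J$, with at least one strict inequality. It \emph{strictly dominates} $i$ on $J$ if all these inequalities are strict. For \emph{pure dominance}, $x$ ranges over all rows of the game. For \emph{mixed dominance}, it ranges over all mixed strategies. Rows $i$ and $i'$ are \emph{tied} on $J$ if $A_{ij}=A_{i'j}$ for all $j\in J$. The definitions for columns use $B$ in the same way.
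\end{definition}

The six conditions of the introduction satisfy $\tWM\Rightarrow\tWT\Rightarrow\tW\Rightarrow\tS$ and $\tSM\Rightarrow\tST\Rightarrow\tS$. A \emph{round of elimination} deletes simultaneously all rows and columns that are weakly dominated in the current game. Statements that do not specify the kind of dominance hold for both pure and mixed dominance.

\begin{example}
In the game
\[
A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&1\end{pmatrix},
\]
two rounds of elimination leave $(\{1\},\{1\})$. This is a $(\tW,\tW)$-pair, but it is not justifiable, since the rows are tied on column~1. Let $(I,J)$ be any $(\tWT,\tW)$-pair. If $2\in J$, then $I=\{1\}$, and column~2 is dominated on $I$. Hence $(I,J)=(\{1,2\},\{1\})$. This pair is justifiable, with the belief $(\frac23,\frac13)$ for player~2. Column~2 is undominated on $\{1,2\}$, so the game has no $(\tWM,\tWM)$-pair.
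\end{example}

Dominance and beliefs are related by the following standard result~\cite[Lemmas~3 and~4]{Pea84}.

\begin{proposition}
\label{prop:pearce}
For mixed dominance, a row is not strictly dominated on $J$ if and only if it is a best response to some $y$ with $\supp(y)\subseteq J$. It is not weakly dominated on $J$ if and only if it is a best response to some $y$ with $\supp(y)=J$.
\end{proposition}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] The supports of a quasi-strict equilibrium form a justifiable profile with independent beliefs.
\item[(b)] Every justifiable pair is a $(\tWT,\tWT)$-pair.
\item[(c)] Whether a given tuple of sets is a justifiable profile can be decided in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\Pi_p=\{\sigma_{-p}\}$. For (b), let $(I,J)$ be justifiable. A row $i\in I$ is a best response to some $y\in\Pi_1$, and $\supp(y)=J$. Thus $i$ is not weakly dominated on $J$. A row tied with $i$ on $J$ is also a best response to $y$, so it belongs to $I$. Columns are treated in the same way.

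For (c), nonempty sets $I_1,\dots,I_n$ form a justifiable profile if and only if
\begin{equation}
\label{eq:local}
\text{for all $p$ and $s\in I_p$, some belief $\mu$ with marginals as in (J2) has } s\in BR_p(\mu)\subseteq I_p .
\end{equation}
For given $p$ and $s$, this is a system of linear equations and of weak and strict linear inequalities in $\mu$. Its feasibility is decided by linear programming.
\end{proof}

The proof of Theorem~\ref{thm:main} uses nothing about justifiable pairs beyond Lemma~\ref{lem:basic}, so it does not depend on the details of Definition~\ref{def:just}. For membership in $\PPAD$ we rely on the following.

\begin{theorem}[Norde~\cite{Nor99}; Hansen and Nie~\cite{HN26}]
\label{thm:hn}
Every bimatrix game has a quasi-strict equilibrium, and the problem of computing one belongs to $\PPAD$.
\end{theorem}

Our hardness results start from three known problems.

\begin{definition}[\textsc{Pure-Circuit}]
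An instance consists of a set of nodes and a set of gates. Each gate involves three distinct nodes $u,v,w$, and each node is an output of exactly one gate. The task is to assign to each node a value $\chi(\cdot)\in\{0,1,\bot\}$ that satisfies all gates, which are of two types.
\begin{itemize}
\item \textup{NOR}, with inputs $u,v$ and output $w$. If $\chi(u)=\chi(v)=0$, then $\chi(w)=1$. If $\chi(u)=1$ or $\chi(v)=1$, then $\chi(w)=0$.
\item \textup{PURIFY}, with input $u$ and outputs $v,w$. At least one of $\chi(v),\chi(w)$ lies in $\{0,1\}$. If $\chi(u)\in\{0,1\}$, then $\chi(v)=\chi(w)=\chi(u)$.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~2.1]{DFHM22}}]
\label{thm:pc}
\textsc{Pure-Circuit} is $\PPAD$-complete.
\end{theorem}

A \emph{kernel} of a digraph $(V,E)$ is a set $K\subseteq V$ such that a vertex $v$ lies in $K$ if and only if there is no $u\in K$ with $(u,v)\in E$.

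\begin{theorem}[Chv\'atal~\cite{Chv73}]
\label{thm:kernel}
Deciding whether a digraph has a kernel is $\np$-complete.
\end{theorem}

The last result is due to Hansen~\cite{Han19}, in the formulation of~\cite{BH22} and~\cite[Theorem~4]{HN26}.

\begin{theorem}
\label{thm:minmax}
Let $Z=\{a_\ell^+,a_\ell^-:1\le \ell\le t\}$, let $X$ and $Y$ be finite sets, and let $r\colon Z\times X\times Y\to\mathbb{Q}$ satisfy $r(a_\ell^+,b,c)=-r(a_\ell^-,b,c)$ for all $\ell,b,c$. Extend $r$ multilinearly to distributions $x$ on $X$ and $y$ on $Y$. Given such an $r$, it is $\exists\RR$-hard to distinguish the following cases.
\begin{itemize}
\item \textup{Yes:} there are $x,y$ of full support with $r(a,x,y)=0$ for all $a\in Z$.
\item \textup{No:} for all $x,y$ there is an $a\in Z$ with $r(a,x,y)>0$.
\end{itemize}
\end{theorem}

\section{Block games}

A \emph{block game} is specified by $m_0$ blocks of rows, $n_0$ blocks of columns, and an attack relation. Each block consists of two strategies, which are \emph{partners}. Each strategy has a set of \emph{attackers} among the strategies of the other player, and partners have disjoint sets of attackers.

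Let $k=m_0+n_0+2$. We index blocks by $\ZZ_k$, giving the row blocks the indices $1,\dots,m_0$ and the column blocks the indices $m_0+2,\dots,k-1$. For each player and each unused index we add an \emph{idle} block, whose strategies neither attack nor are attacked. By this numbering,
\begin{equation}
\label{eq:idle}
\begin{gathered}
\text{no column of block $a$ attacks a row of block $a$, and}\\
\text{no row of block $b-1$ attacks a column of block $b$.}
\end{gathered}
\end{equation}
For a row $i$ in block $a$ and a column $j$ in block $b$, the payoffs are
\begin{equation}
\label{eq:payoffs}
\begin{aligned}
A_{ij}&=2\,\bigl((a-b-1)\bmod k\bigr)-\ind{j\text{ attacks }i},\\
B_{ij}&=2\,\bigl((b-a-2)\bmod k\bigr)-\ind{i\text{ attacks }j},
\end{aligned}
\end{equation}
with residues taken in $\{0,\dots,k-1\}$.

Fix nonempty sets $I$ of rows and $J$ of columns. A strategy is \emph{present} if it lies in $I$ or $J$, and \emph{absent} otherwise. It is \emph{threatened} if one of its attackers is present. It is \emph{defeated} if it is threatened and its partner is not.

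\begin{lemma}
\label{lem:cycle}
In an $(\tS,\tS)$-pair of a block game, every block contains a present strategy.
\end{lemma}

\begin{proof}
Replacing $a$ by $a+1$ increases $(a-b-1)\bmod k$ by one unless $b=a$. So if $J$ misses column block $a$, each row of block $a+1$ earns at least $2-1=1$ more than each row of block $a$ on every column of $J$. Hence if $I$ meets row block $a$, then $J$ meets column block $a$.

Likewise, replacing $b$ by $b+1$ increases $(b-a-2)\bmod k$ by one unless $a=b-1$. Hence if $J$ meets column block $b$, then $I$ meets row block $b-1$. The indices of the row blocks met by $I$ therefore form a nonempty set that is closed under subtracting one. This set is $\ZZ_k$, and then $J$ meets every column block as well.
\end{proof}

\begin{lemma}
\label{lem:defeat}
If $J$ meets every column block, then a row is weakly dominated on $J$ if and only if it is defeated. The same holds with the players exchanged.
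\end{lemma}

\begin{proof}
By~\eqref{eq:payoffs}, a defeated row is weakly dominated on $J$ by its partner.

Let $i$ be a row of block $a$ that is not defeated. There is a belief $\nu$ with support $J$ against which $i$ is at least as good as its partner. Indeed, if $i$ is not threatened, any belief with support $J$ will do. Otherwise the partner has a present attacker. This column does not attack $i$, and we give it probability at least $\frac12$.

Choose a column $j\in J$ in block $a$. By~\eqref{eq:idle} and~\eqref{eq:payoffs}, both rows of block $a$ earn $2(k-1)$ against $j$, and all other rows earn at most $2(k-2)$. For small $\delta>0$, row $i$ is therefore a best response to the belief that puts weight $1-\delta$ on $j$ and weight $\delta$ on $\nu$. This belief has support $J$, so no pure or mixed strategy weakly dominates $i$ on $J$.

For a column of block $b$, use a present row of block $b-1$ in place of $j$.
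\end{proof}

For a set $C$ of columns, a \emph{test} $\tau(C)$ is a row whose set of attackers is $C$ and whose partner has no attackers.

\begin{lemma}
\label{lem:rules}
In a $(\tWT,\tW)$-pair of a block game, the following hold.
\begin{enumerate}
\item[(R1)] Every block contains a present strategy.
\item[(R2)] A defeated strategy is absent, and its partner is present.
\item[(R3)] A test $\tau(C)$ is present if and only if no column of $C$ is present.
\end{enumerate}
\end{lemma}

\begin{proof}
Rules (R1) and (R2) follow from Lemmas~\ref{lem:cycle} and~\ref{lem:defeat}. If a column of $C$ is present, then $\tau(C)$ is defeated and hence absent. If not, then $\tau(C)$ is tied on $J$ with its partner. One of the two is present by (R1), so both are present by condition $\tWT$.
\end{proof}

\section{Complexity of justifiable pairs in bimatrix games}

We first prove hardness of the ordinal problem, with closure under ties required of player~1 only.

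\begin{lemma}
\label{lem:circuit}
Given an instance of \textsc{Pure-Circuit}, one can construct in polynomial time a block game such that every $(\tWT,\tW)$-pair yields a solution of the instance in polynomial time.
\end{lemma}

\begin{proof}
For each node $u$ we create a column block $\{u^0,u^1\}$. Given a $(\tWT,\tW)$-pair, we set $\chi(u)=s$ if $u^s$ is the only present column of this block, and $\chi(u)=\bot$ if both are present. By (R1) this defines $\chi$, and by (R2),
\begin{equation}
\label{eq:force}
\text{if $u^{1-s}$ is defeated, then } \chi(u)=s .
\end{equation}
Each gate receives three new row blocks. The attackers of $u^0$ and $u^1$ are specified by the unique gate that has $u$ as an output.

\medskip\noindent
\emph{A NOR gate with inputs $u,v$ and output $w$.}
Let $w^0$ be attacked by the test $\tau(\{u^1,v^1\})$, and let $w^1$ be attacked by the tests $\tau(\{u^0\})$ and $\tau(\{v^0\})$. By (R3), column $w^0$ is threatened exactly when $\chi(u)=\chi(v)=0$, and column $w^1$ is threatened exactly when $\chi(u)=1$ or $\chi(v)=1$. These two cases exclude each other. By~\eqref{eq:force}, we have $\chi(w)=1$ in the first case and $\chi(w)=0$ in the second.

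\medskip\noindent
\emph{A PURIFY gate with input $u$ and outputs $v,w$.}
Create the tests $\tau_0=\tau(\{u^1\})$ and $\tau_1=\tau(\{u^0\})$. By (R3), the test $\tau_s$ is present exactly when $\chi(u)=s$. Create also a row block $\{z^0,z^1\}$, and assign attackers as follows.
\[
\begin{array}{l|cc|cc|cc}
\text{strategy} & z^0 & z^1 & v^0 & v^1 & w^0 & w^1\\ \hline
\text{attacker} & u^1 & u^0 & \tau_1 & z^0 & z^1 & \tau_0
\end{array}
\]
Suppose that $\chi(u)=s\in\{0,1\}$. Then $z^{1-s}$ is defeated. Thus $\tau_s$ and $z^s$ are present, while $\tau_{1-s}$ and $z^{1-s}$ are absent. It follows that $v^{1-s}$ and $w^{1-s}$ are defeated, so $\chi(v)=\chi(w)=s$.

Suppose that $\chi(u)=\bot$. Then both tests are absent, so neither $v^0$ nor $w^1$ is threatened. By (R1), one of $z^0$ and $z^1$ is present. If $z^0$ is present, then $v^1$ is defeated and $\chi(v)=0$. If $z^1$ is present, then $w^0$ is defeated and $\chi(w)=1$.

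\medskip
Partners have disjoint sets of attackers throughout, so we have defined a block game, and $\chi$ satisfies all gates.
\end{proof}

The next two lemmas bring the game into the form required by Theorem~\ref{thm:main}. They use closure under ties for both players. Call a win-lose game $(A,B)$ \emph{winnable} if every column of $A$ and every row of $B$ contains a~$1$.

\begin{lemma}
\label{lem:winlose}
For pure dominance, computing a $(\tWT,\tWT)$-pair of a bimatrix game reduces in polynomial time to the same problem for a winnable win-lose game.
\end{lemma}

\begin{proof}
Given $(A,B)$, take the rows $(i,\ell)\in M\times N$ and the columns $(j,h)\in N\times M$, with payoffs
\[
A'_{(i,\ell),(j,h)}=\ind{A_{ij}\ge A_{hj}},\qquad
B'_{(i,\ell),(j,h)}=\ind{B_{ij}\ge B_{i\ell}} .
\]
Taking $i=h$, respectively $j=\ell$, shows that this game is winnable.

The payoff of player~1 does not depend on $\ell$, and that of player~2 does not depend on $h$. By closure under ties, every $(\tWT,\tWT)$-pair has the form $(I\times N,\,J\times M)$. Row $(i',\ell')$ is at least as good as row $(i,\ell)$ on every column of $J\times M$ if and only if $A_{i'j}\ge A_{ij}$ for all $j\in J$. Sufficiency is clear, and necessity follows by taking $h=i$. Thus weak dominance and ties between rows are the same in the two games. The same holds for columns, so $(I,J)$ is a $(\tWT,\tWT)$-pair of $(A,B)$.
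\end{proof}

We now give every strategy a copy that weakly dominates it. The copy is better only against a strategy that no pair contains. Elimination discards the originals, but closure under ties keeps each original together with its copy.

\begin{lemma}
\label{lem:solvable}
Given a winnable win-lose game $G=(A,B)$, one can construct in polynomial time a win-lose game $\widehat G$, whose rows include $M$ and whose columns include $N$, such that:
\begin{enumerate}
\item[(a)] two rounds of elimination in $\widehat G$ leave a single profile, and it has payoffs $(1,1)$;
\item[(b)] for pure dominance, if $(\widehat I,\widehat J)$ is a $(\tWT,\tWT)$-pair of $\widehat G$, then $(\widehat I\cap M,\widehat J\cap N)$ is a $(\tWT,\tWT)$-pair of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M^\circ=\{i^\circ:i\in M\}$ and $N^\circ=\{j^\circ:j\in N\}$ be copies of $M$ and $N$. The game $\widehat G$ has the rows $M\cup M^\circ\cup\{\rho,\rho^\circ,r_*\}$, the columns $N\cup N^\circ\cup\{\gamma,c_*\}$, and the payoffs
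\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
 & j & j^\circ & \gamma & c_*\\ \hline
i & (A_{ij},B_{ij}) & (1,B_{ij}) & (0,0) & (0,0)\\
i^\circ & (A_{ij},0) & (1,0) & (0,1) & (1,0)\\
\rho & (0,1) & (1,1) & (1,0) & (0,0)\\
\rho^\circ & (0,1) & (1,1) & (1,1) & (1,0)\\
r_* & (0,0) & (0,1) & (0,1) & (0,0)
\end{array}
\]

(a) In the first round, $i$ is dominated by $i^\circ$, the rows $\rho$ and $r_*$ by $\rho^\circ$, the column $j$ by $j^\circ$, and $c_*$ by $\gamma$. Row $\rho^\circ$ survives, being the unique best response to the even mixture of $\gamma$ and $c_*$. Column $\gamma$ survives, being the unique best response to any $i^\circ$.

Some row of $M^\circ$ survives as well. To see this, take a belief of full support that is close to the uniform distribution on $N$. Since $A$ has an entry $1$, its best responses lie in $M\cup M^\circ$. They are undominated, so they lie in $M^\circ$.

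In the second round, $\rho^\circ$ dominates every remaining $i^\circ$, strictly at $\gamma$. Likewise $\gamma$ dominates every remaining $j^\circ$, strictly at the remaining rows of $M^\circ$. Only $(\rho^\circ,\gamma)$ is left.

(b) The game $\widehat G$ is winnable, and $r_*$ and $c_*$ always give their players payoff $0$. They are therefore weakly dominated on every nonempty set, so $r_*\notin\widehat I$ and $c_*\notin\widehat J$. Consequently $i$ is tied with $i^\circ$ and $\rho$ with $\rho^\circ$ on $\widehat J$, and $j$ is tied with $j^\circ$ on $\widehat I$. In each of these couples, both strategies belong to the pair or neither does. Let $I=\widehat I\cap M$ and $J=\widehat J\cap N$.

Suppose that $I=\varnothing$. Then $\widehat I=\{\rho,\rho^\circ\}$, and on this set $\gamma$ is weakly dominated by any column of $N$. Hence $\widehat J\subseteq N\cup N^\circ$ and $J\ne\varnothing$. Choose $j\in J$ and a row $i$ with $A_{ij}=1$. Then $i$ weakly dominates $\rho$ on $\widehat J$, a contradiction. So $I\neq\varnothing$. If $J=\varnothing$, then $\widehat J=\{\gamma\}$, and $\rho$ dominates every row of $I$. So $J\ne\varnothing$ as well.

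All rows of $M$ give player~1 the same payoff on each column outside $N$. Weak dominance and ties among these rows are therefore the same on $\widehat J$ as on $J$. Similarly, all columns of $N$ give player~2 the same payoff on each row outside $M$. Hence $(I,J)$ is a $(\tWT,\tWT)$-pair of $G$.
\end{proof}

\thmmain*

\begin{proof}
Membership follows from Theorem~\ref{thm:hn} and parts (a) and (c) of Lemma~\ref{lem:basic}.

For hardness, take an instance of \textsc{Pure-Circuit} and apply the constructions of Lemmas~\ref{lem:circuit}, \ref{lem:winlose}, and~\ref{lem:solvable} in this order. The result is a win-lose game that two rounds of elimination reduce to a single profile. By Lemma~\ref{lem:basic}, a justifiable pair or a quasi-strict equilibrium of this game gives a $(\tWT,\tWT)$-pair for pure dominance. Lemmas~\ref{lem:solvable} and~\ref{lem:winlose} turn it into a $(\tWT,\tWT)$-pair of the block game, and Lemma~\ref{lem:circuit} turns that into a solution of the instance. Hardness now follows from Theorem~\ref{thm:pc}.
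\end{proof}

\section{Complexity of pairs defined by dominance}

The tractable cases of Theorem~\ref{thm:table} rest on iterated elimination. This argument is standard. We include it because our dominating strategies range over the whole game.

Assign to each player either strict or weak dominance. Let $U_1(J)$ be the set of rows that are undominated on $J$, and $U_2(I)$ the set of columns that are undominated on $I$. In the next lemma, strategies are pure or mixed according to the kind of dominance. We say that $I$ \emph{covers} on $J$ if, for every row, some strategy supported in $I$ is at least as good on every column of $J$.

\begin{lemma}
\label{lem:cover}
If $I$ covers on $J$, then so does $I\cap U_1(J)$.
\end{lemma}

\begin{proof}
Fix a row $i$. Among the strategies supported in $I$ that are at least as good as $i$ on every column of $J$, let $x$ maximize $\sum_{j\in J}(x^\top A)_j$. Suppose that a row $h\in\supp(x)$ is dominated on $J$. Since $I$ covers, $h$ is dominated by a strategy supported in $I$. Substituting this strategy for $h$ in $x$ increases the sum without decreasing any term, a contradiction. So $x$ is supported in $I\cap U_1(J)$.
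\end{proof}

\thmtable*

\begin{proof}
\emph{The entries $\poly$.}
Start from $(I,J)=(M,N)$, and alternately replace $I$ by $I\cap U_1(J)$ and $J$ by $J\cap U_2(I)$ until neither changes. This takes polynomial time, using linear programming in the case of mixed dominance. A set that covers continues to cover when the set of the opponent shrinks. By Lemma~\ref{lem:cover} and its version for columns, both sets always cover, so they remain nonempty. At the end, $I\subseteq U_1(J)$ and $J\subseteq U_2(I)$.

For a player who uses strict dominance, the inclusion is an equality, because a deleted strategy remains strictly dominated on smaller sets. We thus obtain $(\tW,\tW)$-, $(\tW,\tSM)$-, and $(\tSM,\tSM)$-pairs. This settles all cases with $X,Y\in\{\tS,\tST,\tSM,\tW\}$.

Now take a $(\tW,\tSM)$-pair $(I,J)$, and let $I'\supseteq I$ be the set of all rows that are not weakly dominated on $J$. A column of $J$ is not strictly dominated on $I$, and hence not on $I'$. A column that is tied with it on $I'$ is tied with it on $I$, and hence belongs to $J$. So $(I',J)$ is a $(\tWM,\tST)$-pair. This settles the remaining entries $\poly$.

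\medskip\noindent
\emph{The entries $\PPAD$.}
Existence and membership follow from Theorem~\ref{thm:hn} and Lemma~\ref{lem:basic}. Hardness follows from Theorem~\ref{thm:pc} and Lemma~\ref{lem:circuit}.

\medskip\noindent
\emph{The entries $\np$.}
Each of the six conditions can be checked in polynomial time, which gives membership. For hardness we use Theorem~\ref{thm:kernel}. Let $(V,E)$ be a digraph.

First let $X\in\{\tWT,\tWM\}$ and $Y=\tSM$. Take rows $r_0$ and $r_v$ and columns $c_0$ and $c_v$, for $v\in V$. Player~1 receives $-1$ at $(r_v,c_u)$ if $(u,v)\in E$, and $0$ everywhere else. Player~2 receives $0$ from $c_0$. From $c_v$, player~2 receives $1$ against $r_v$ and $-1$ against every other row.

On any nonempty $J$, a row with an entry $-1$ is weakly dominated by $r_0$, and all other rows are undominated and tied with $r_0$. So condition $X$ says that
\[
I=\{r_0\}\cup\{r_v:\text{there is no $u\in V$ with $c_u\in J$ and $(u,v)\in E$}\}.
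\]
Column $c_0$ is the best response to $r_0\in I$. Column $c_v$ is the best response to $r_v$, and it is strictly dominated by $c_0$ if $r_v\notin I$. So condition $\tSM$ says that $J=\{c_0\}\cup\{c_v:r_v\in I\}$. Thus $(X,\tSM)$-pairs correspond exactly to kernels.

It remains to treat $X=\tWM$ and $Y\in\{\tW,\tWT,\tWM\}$. We construct a block game that has a $(\tWM,\tWM)$-pair if there is a kernel, and no $(\tWM,\tW)$-pair otherwise. It has a column block $\{d^0,d^1\}$ without attackers, and a column block $\{v^0,v^1\}$ for each $v\in V$. Let $C_v=\{u^1:(u,v)\in E\}$. For each $v$ we create a test $\tau_v=\tau(C_v)$ and a row block $\{z_v^0,z_v^1\}$, and we assign attackers as follows.
\[
\begin{array}{l|cc|cc}
\text{strategy} & z_v^0 & z_v^1 & v^0 & v^1\\ \hline
\text{attackers} & C_v & \{d^0,d^1\} & \{\tau_v\} & \{z_v^1\}
\end{array}
\]
Suppose that $J$ meets every column block and that $I$ satisfies $\tWM$ relative to $J$. By Lemma~\ref{lem:defeat}, $I$ consists of the rows that are not defeated. In particular it meets every row block. Since $z_v^1$ is threatened, we have
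\begin{equation}
\label{eq:exact}
\tau_v\in I\iff C_v\cap J=\varnothing,\qquad
z_v^1\in I\iff C_v\cap J\ne\varnothing .
\end{equation}
Hence $v^0$ is defeated if $C_v\cap J=\varnothing$, and $v^1$ is defeated otherwise.

In a $(\tWM,\tW)$-pair, $J$ meets every column block by (R1). By~\eqref{eq:exact} and (R2), we have $v^1\in J$ if and only if $C_v\cap J=\varnothing$. So $\{v:v^1\in J\}$ is a kernel.

Conversely, let $K$ be a kernel. Let $J$ consist of $d^0$, $d^1$, all idle columns, the columns $v^1$ with $v\in K$, and the columns $v^0$ with $v\notin K$. Let $I$ be the set of rows that are not weakly dominated on $J$. As $K$ is a kernel, $C_v\cap J=\varnothing$ holds exactly for $v\in K$. By~\eqref{eq:exact}, $J$ is then precisely the set of columns that are not defeated. By Lemma~\ref{lem:defeat}, $(I,J)$ is a $(\tWM,\tWM)$-pair.
\end{proof}

We finish with the two tractable cases mentioned after Theorem~\ref{thm:main}. The matrix $B$ is \emph{nondegenerate} if $|BR_2(x)|\le|\supp(x)|$ for every mixed strategy $x$ of player~1. Nondegeneracy of $A$ is defined symmetrically.

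\begin{proposition}
\label{prop:easy}
Let $(A,B)$ be a bimatrix game.
\begin{enumerate}
\item[(a)] If $A$ or $B$ is nondegenerate, a justifiable pair can be computed in polynomial time.
\item[(b)] If one round of elimination leaves a single profile, a quasi-strict equilibrium can be computed in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We can try both roles of the players and check the results by Lemma~\ref{lem:basic}(c), so assume that $B$ is nondegenerate. Compute a $(\tWM,\tS)$-pair $(I,J)$ for mixed dominance. We show that it is justifiable. By Proposition~\ref{prop:pearce}, we may take $\Pi_1=\{y:\supp(y)=J\}$. For player~2 it suffices to show that each $j\in J$ is the unique best response to some strategy supported in $I$. A small perturbation then makes the support equal to $I$, and the resulting strategies form $\Pi_2$.

Suppose that this fails for some $j\in J$. By the minimax theorem, a mixture of the other columns is at least as good as $j$ on every row of $I$. Add a constant to make $B$ positive, and consider the polytope
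\[
P=\Bigl\{x\in\RR^I: x\ge0,\ \sum_{i\in I}x_iB_{i\ell}\le1\text{ for all }\ell\in N\Bigr\}.
\]
The inequality for column $j$ is implied by the others. By Proposition~\ref{prop:pearce}, $j$ is a best response to some strategy supported in $I$. So this inequality is tight at a point of $P$, and hence at a vertex $x\neq0$. Since it is redundant, at least $|I|$ other inequalities are tight at $x$. Exactly $|I|-|\supp(x)|$ of them are nonnegativity constraints. After normalization, $x$ thus has at least $|\supp(x)|+1$ pure best responses, contrary to nondegeneracy.

(b) Let $(i_0,j_0)$ be the remaining profile. By Lemma~\ref{lem:cover}, row $i_0$ is a best response to every column, and column $j_0$ is a best response to every row. Therefore $BR_1(y)=\beta_1(\supp(y))$ and $BR_2(x)=\beta_2(\supp(x))$, where
\[
\beta_1(J)=\{i:A_{ij}=A_{i_0j}\text{ for all }j\in J\},\qquad
\beta_2(I)=\{j:B_{ij}=B_{ij_0}\text{ for all }i\in I\}.
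\]
Both maps reverse inclusions, so $\beta_1\circ\beta_2$ preserves them. Its values contain $i_0$, so its iterates starting from $\{i_0\}$ increase and reach a fixed point $I$ within $|M|$ steps. The uniform distributions on $I$ and on $\beta_2(I)$ form a quasi-strict equilibrium.
\end{proof}

The iteration in part (b) is the classical construction of a kernel in a bipartite digraph.

\section{Complexity of deciding whether justifiable profiles exist}

\thmmulti*

\begin{proof}
Membership in $\np$ follows from Lemma~\ref{lem:basic}(c). For independent beliefs, criterion~\eqref{eq:local} applies with $\mu$ ranging over product distributions. For each player $p$ and each $s\in S_p$, introduce a $0/1$ variable for the statement $s\in I_p$, and real variables for $n-1$ mixed strategies. Nonemptiness of the sets and~\eqref{eq:local} then form a Boolean combination of polynomial equations and inequalities of polynomial size. This gives membership in $\exists\RR$.

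For hardness it suffices to treat $n=3$, since we can add players with one strategy and payoff zero. We index the three players modulo~$3$. Both reductions use functions $f_p$ that depend only on the strategies of players $p$ and $p-1$. The payoffs $f_p-f_{p-1}$ sum to zero. The term $f_{p-1}$ does not depend on the strategy of player $p$, so it does not affect that player's best responses.

\medskip\noindent
\emph{Arbitrary beliefs.}
Let $(V,E)$ be a digraph with $0\notin V$. Player $p$ chooses $s_p\in V\cup\{0\}$ and receives $f_p-f_{p-1}$, where
\[
f_1=-\ind{(s_3,s_1)\in E},\qquad
f_2=-\ind{s_2=s_1\in V},\qquad
f_3=-\ind{s_3=s_2\in V}.
\]
We always have $f_p\le0$, with equality if $s_p=0$. Against a belief satisfying (J2), the best responses of player $p$ are therefore the strategies that give $f_p=0$ against every member of $I_{p-1}$. Write $K_p=I_p\cap V$. It follows that $(I_1,I_2,I_3)$ is justifiable if and only if every $I_p$ contains $0$ and
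\[
K_2=V\setminus K_1,\qquad K_3=V\setminus K_2,\qquad
K_1=\{v\in V:\text{no $u\in K_3$ has $(u,v)\in E$}\}.
\]
The first two equations give $K_3=K_1$, and the third then says that $K_1$ is a kernel. So a justifiable profile exists if and only if a kernel does, and Theorem~\ref{thm:kernel} gives $\np$-hardness.

\medskip\noindent
\emph{Independent beliefs.}
Let $r$ be as in Theorem~\ref{thm:minmax}. Add a new element $a_0$ with $r(a_0,b,c)=0$ for all $b$ and $c$. The three players choose
\[
(a,s_1)\in(Z\cup\{a_0\})\times\{0,1\},\qquad
(b,s_2)\in X\times\{0,1\},\qquad
(c,s_3)\in Y\times\{0,1\}.
\]
Put
\[
f_1=-s_1s_3,\qquad f_2=-s_2\,\bigl(s_1+\ind{a=a_0}\bigr),\qquad f_3=-s_3s_2,
\]
and define a zero-sum game by the payoffs
\[
u_1=r(a,b,c)+f_1-f_3,\qquad u_2=-r(a,b,c)+f_2-f_1,\qquad u_3=f_3-f_2 .
\]
A best response of any player optimizes the first coordinate and the bit $s_p$ separately.

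In the Yes case, let $x$ and $y$ be the promised distributions. Let player~1 choose $a$ uniformly from $Z\cup\{a_0\}$ and set $s_1=0$. Let player~2 draw $b$ from $x$ and set $s_2=0$. Let player~3 draw $c$ from $y$ and, independently, a uniform bit $s_3$.

Player~1 is indifferent among all $a$, since $r(a,x,y)=0$, and would lose $\frac12$ by choosing $s_1=1$. Player~2 is indifferent among all $b$, since $a_\ell^+$ and $a_\ell^-$ are equally likely, and would lose by choosing $s_2=1$, since $a_0$ has positive probability. Player~3 is indifferent among all strategies, since $s_2=0$. Thus the profile is a quasi-strict equilibrium. By Lemma~\ref{lem:basic}(a), its supports are justifiable with independent beliefs.

In the No case, suppose that $(I_1,I_2,I_3)$ is justifiable with independent beliefs. Under any belief in $\Pi_1$, the coordinates $b$ and $c$ are independent, so some $a\in Z$ gives $r$ a positive expectation. Hence no strategy in $I_1$ has first coordinate $a_0$.

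Let $\theta_p=1$ if some strategy in $I_p$ has $s_p=1$, and $\theta_p=0$ otherwise. Under any belief in $\Pi_p$, the bit $s_p=0$ gives $f_p=0$. By (J2), the bit $s_p=1$ gives $f_p$ a negative expectation if $\theta_{p-1}=1$, and expectation zero if $\theta_{p-1}=0$. By (J1), we get $\theta_p=1-\theta_{p-1}$ for all three players, which is impossible. Theorem~\ref{thm:minmax} now gives $\exists\RR$-hardness.
\end{proof}

\section*{AI methodology}
The proofs and the text of this paper were produced by an AI model. The proofs have not been formally verified.

\end{document}
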